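\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\me}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\Jmin}{J_{\min}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Sharp Estimates for the Number of Bins and the Cost of Equilibria\\ in Quadratic Signaling Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many bins an equilibrium of the quadratic cheap talk game can have, and what these bins are worth. For an exponential source with rate $\lambda$ and a bias $b<0$, Sar{\i}ta\c{s} et al.\ bounded the number of bins by $1+1/(2\lambda|b|)$. We show that the maximum is $\lfloor\omega\rfloor$, where $\omega=\pi\sqrt3/(4\sqrt{\lambda|b|})$, whenever $\omega>1$ is farther than $1/10$ from an integer, and is within one of $\lfloor\omega\rfloor$ for every $b<0$. We then consider densities that are positive and locally absolutely continuous on an interval and satisfy a one-sided power condition at each endpoint. These include all log-concave densities and the Student and Pareto densities with finite variance. As $b\to0$ from either side, we find the limit, possibly infinite, of $\sqrt{|b|}$ times the maximum number of bins. We also find the asymptotic cost and bin-lengths of all equilibria whose number of bins diverges or is infinite. For a Gaussian source with variance $\sigma^2$, equilibria with infinitely many bins have cost $(1+o(1))\sqrt\pi\,\sigma|b|$. Finally, for positive $a$-H\"older densities on $[0,1]$ with $0<a<1$, the largest possible order of the number of bins is $|b|^{-1/(1+a)}$.
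\end{abstract}

\section{Introduction}

In the cheap talk game of Crawford and Sobel \cite{CS}, an encoder describes a random source to a decoder whose preferred action differs from the encoder's by a bias. Any nonzero bias forces the encoder to quantize. Sar{\i}ta\c{s}, Furrer, Gezici, Linder and Y\"uksel \cite{SFGLY} studied the resulting quantizers for exponential and Gaussian sources, and Kaz{\i}kl{\i} et al.\ \cite{KSGLY} extended the analysis to log-concave sources. These works decide whether the number of bins is bounded, and rank equilibria by that number. Here we obtain sharp values for the number of bins and for the cost.

\subsection{Problem Definition}

\subsubsection{Number of Bins}
For an exponential source and $b<0$, \cite[Proposition 1]{SFGLY} bounds the number of bins by $\lfloor1+1/(2\lambda|b|)\rfloor$, and \cite[Theorem 1, Corollary 1]{SFGLY} give the exact conditions for two and three bins. For a log-concave source on a right half-line and $b<0$, the number of bins is bounded by \cite[Theorem 5]{KSGLY}.
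\begin{itemize}
\item What is the true maximum for the exponential source?
\item For other sources, how does the maximum grow as the bias vanishes?
\end{itemize}

\subsubsection{Equilibrium Selection}
Both players prefer more bins when the source is exponential \cite[Theorem 4]{SFGLY} or log-concave \cite[Theorem 7]{KSGLY}. A Gaussian source admits infinitely many bins \cite[Theorem 6]{SFGLY}.
\begin{itemize}
\item What is the cost of an equilibrium with $N$ bins, or with infinitely many?
\item How many bins are needed to come close to the least equilibrium cost?
\end{itemize}

\subsection{Preliminaries}

The source $M$ has a density $f$ that is positive on an interval $I=(A,B)$, $-\infty\le A<B\le\infty$, and zero elsewhere. When $M=m$ and the decoder takes the action $u$, the encoder pays $(m-u-b)^2$ and the decoder pays $(m-u)^2$. For $b\ne0$, the encoder in a Nash equilibrium is a quantizer with interval cells \cite{CS}, \cite[Theorem 3.2]{SYG}. As in \cite{SFGLY,KSGLY}, we identify an equilibrium with a partition of $I$ into consecutively numbered intervals of positive length (\emph{bins}), with endpoints $m_{k-1}<m_k$, such that
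\begin{equation}\label{eq:equil}
u_k=\E[M\mid m_{k-1}<M<m_k],\qquad m_k=\frac{u_k+u_{k+1}}2+b .
\end{equation}
The second condition is imposed at each \emph{edge}, that is, at each bin endpoint lying in $I$.

We write $N\le\infty$ for the number of bins, $l(x)$ for the length of the bin containing $x$, and $J$ for the decoder's expected cost. The encoder's expected cost is $J+b^2$. For a given bias, $\Nmax$ is the supremum of $N$ and $\Jmin$ is the infimum of $J$ over all equilibria. The symbol $\sim$ means that the ratio of the two sides tends to one.

Replacing $M$ by $-M$ changes the sign of $b$. Unless stated otherwise, we therefore take
\[
b=-\beta<0 .
\]
At an edge $m_k$, put $d_k=d(m_k)=(u_{k+1}-u_k)/2$. The second condition in \eqref{eq:equil} becomes
\begin{equation}\label{eq:d}
m_k-u_k=d_k-\beta>0,\qquad u_{k+1}-m_k=d_k+\beta .
\end{equation}
In particular, consecutive edges are at distance $d_k+d_{k+1}>2\beta$.

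\subsection{Related Literature}

Besides \cite{SFGLY,KSGLY}, the closest work is that of Dilm\'e \cite{Dilme}. He gives first-order approximations of equilibria for small bias in the Crawford--Sobel model, whose state space is a compact interval, and he allows general payoffs. For smooth positive densities on a compact interval, the small-bias description of the finest equilibrium should be credited to him, as should the use of a differential equation for the bin-lengths. Our general theorem covers unbounded supports, heavy tails, infinitely many bins, and densities that vanish or blow up at an endpoint. In these cases the bins need not be uniformly short, and the density need not be nearly constant on a bin. The main work is to control such bins without a local expansion (Propositions~\ref{prop:tail} and~\ref{prop:left}).

Without bias, the least distortion with $N$ levels is asymptotic to $(\int f^{1/3})^3/(12N^2)$ when $M$ has a finite moment of some order above two \cite{PD,BW}. The local behavior of the cells is studied in \cite{DFP}. This Panter--Dite expression is one extreme of our cost formula.

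We borrow several tools. The shooting argument in Proposition~\ref{prop:exist} follows \cite{CS,KSGLY}. The condition $u_1=A+2\beta$ used there is the equality case of the ``no incentive to separate'' condition of \cite{CKS}. Monotone iteration of best responses, used in Section~\ref{sec:holder}, appears for example in \cite{CG}. Closed-form costs for exponential-type sources, in a model with a state-dependent bias, appear in \cite{DS}.

\subsection{Contributions}
\begin{enumerate}
\item[(i)] For the exponential source and every $b<0$, we confine $\Nmax$ to at most two consecutive integers and determine $\Jmin$ to within $b^2$ (Theorems~\ref{thm:exp} and~\ref{thm:expcost}). For example, if $\lambda|b|=10^{-6}$, then $\Nmax=1360$, whereas the bound in \cite{SFGLY} is $500001$.
\item[(ii)] Under Assumption~\ref{as:main}, which every log-concave density satisfies, we prove that as $b\uparrow0$,
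\[
\sqrt{|b|}\,\Nmax\to\int_I\frac{f^{1/3}}{\sqrt{8G}}\in(0,\infty],\qquad
\frac{\Jmin}{|b|}\to\frac23\int_If^{1/3}G,\qquad\text{where } G(x)=\int_A^xf^{2/3}.
\]
A single formula gives the asymptotic cost of all equilibria when $b\uparrow0$ and $N\to\infty$ at arbitrary relative rates (Theorem~\ref{thm:main}). In particular, it gives the cost of the Gaussian equilibria with infinitely many bins found in \cite{SFGLY} (Corollary~\ref{cor:gauss}).
\item[(iii)] The order $|b|^{-1/2}$ depends on smoothness. For positive $a$-H\"older densities on $[0,1]$, $0<a<1$, we have $\Nmax=O(|b|^{-1/(1+a)})$, and some such density attains this order (Theorem~\ref{thm:holder}).
\end{enumerate}

\section{Exponential Distribution}

Let $f(x)=\lambda\me^{-\lambda x}$ on $(0,\infty)$. Multiplying $M$ and $b$ by $\lambda$ reduces all proofs to $\lambda=1$. In this section, $p$ and $q$ are the distances from the centroid of a bin to its left and right endpoints. The unbounded bin has $p=1$. We first observe that $1/p-1/q$ is almost constant.

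\begin{fact}\label{fact:exp}
Let $\lambda=1$. There is a continuous increasing bijection $Q:[0,1)\to[0,\infty)$ such that $q=Q(p)$ for every bounded bin. If the bin has length $2v$ and $q<1$, then
\begin{equation}\label{eq:kappa}
0\le\frac32\Big(\frac1p-\frac1q\Big)-1\le\frac{v^2}{20}.
\end{equation}
\end{fact}
\begin{proof}
A bin of length $l=2v$ has $p=1-l/(\me^l-1)$ and $q=l/(1-\me^{-l})-1$. Both increase strictly with $l$, with ranges $(0,1)$ and $(0,\infty)$; see \cite[Fact 1 and proof of Theorem 2]{SFGLY}. This defines $Q$.

With $L=\coth v-1/v$, these formulas read $p=v(1-L)$ and $q=v(1+L)$. Hence $v<1$ when $q<1$. Lambert's continued fraction \cite[\S4.39]{DLMF} gives $v/L=3+w$ with $w=v^2/(5+v^2/(7+\cdots))$, so $7v^2/36\le w\le v^2/5$. Therefore
\[
\frac{2}{1/p-1/q}=\frac vL-vL=3+w-\frac{v^2}{3+w}\in\Big[3-\frac{5v^2}{36},\,3\Big].
\]
Since $5v^2/(108-5v^2)\le v^2/20$, this proves \eqref{eq:kappa}.
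\end{proof}

If $1/p-1/q$ were exactly $2/3$, the passage from one edge to the next would be a rotation in a suitable coordinate. The next proof counts these rotations.

\begin{thm}\label{thm:exp}
Let the source be exponential with rate $\lambda$, let $b<0$, and put
\[
\omega=\frac{\pi\sqrt3}{4\sqrt{\lambda|b|}} .
\]
For every $N\ge2$ there is a number $\omega_N$ with $|\omega_N-N|<1/10$ such that an equilibrium with $N$ bins exists if and only if $\omega>\omega_N$. Consequently,
\[
\Big\lfloor\omega-\frac1{10}\Big\rfloor\le\Nmax\le\max\Big\{1,\Big\lfloor\omega+\frac1{10}\Big\rfloor\Big\}.
\]
\end{thm}
\begin{proof}
\underline{Part-I: Thresholds.} By \eqref{eq:d}, consecutive bins satisfy
\begin{equation}\label{eq:rec}
p_{k+1}=Q(p_k)+2\beta\ge p_k+2\beta .
\end{equation}
Since $p_k\le1$, the number of bins is finite. An equilibrium with $N$ bins is the same as a solution of \eqref{eq:rec} with $p_1>0$ and $p_N=1$.

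Solve backwards from $p_N=1$, setting $Q^{-1}(y)=0$ for $y\le0$. Then $p_1$ is a continuous nonincreasing function of $\beta$, positive at $\beta=0$ and zero at $\beta=1/2$. Thus an equilibrium with $N$ bins exists exactly when $\beta$ is below some $\beta_N>0$. By continuity, $p_2=2\beta$ at $\beta=\beta_N$, so \eqref{eq:rec} holds there with $p_1=0$. Let $\omega_N$ be the corresponding value of $\omega$.

We have $\beta_2=1/2$ and $\omega_2=\pi\sqrt6/4=1.92\ldots$. From now on let $N\ge3$ and $\beta=\beta_N$. Then $1\ge p_3\ge4\beta$. Put $d_k=p_{k+1}-\beta$, so that $d_1=\beta$ and $d_{N-1}=1-\beta$.

\underline{Part-II: Rotation.} Write $\beta=3\sin^2\alpha$, where $0<\alpha<0.3$ because $\beta\le1/4$. Set
\[
\rho=\sqrt{\beta(3-\beta)}=3\sin\alpha\cos\alpha\le3\alpha,\qquad\Theta(d)=\arctan(d/\rho).
\]
Consider bin $k$ with $2\le k\le N-1$. It has $d_{k-1}=p-\beta$, $d_k=q+\beta$ and $q<1$. Define $\tilde q$ by $1/\tilde q=1/p-2/3$; then $\tilde q\le q$ by Fact~\ref{fact:exp}. Using $\tilde q-p=\frac23p\tilde q$, we get
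\[
\tan\big(\Theta(\tilde q+\beta)-\Theta(p-\beta)\big)
=\frac{\rho(\tilde q-p+2\beta)}{\rho^2+(p-\beta)(\tilde q+\beta)}
=\frac{\frac23\rho\,(p\tilde q+3\beta)}{(1-\frac23\beta)(p\tilde q+3\beta)}=\tan2\alpha .
\]
Since $\Theta'(d)\le\rho/d^2$, \eqref{eq:kappa} also gives
\[
0\le\Theta(q+\beta)-\Theta(\tilde q+\beta)\le\rho\Big(\frac1{\tilde q}-\frac1q\Big)\le2\alpha\,\frac{v_k^2}{20}.
\]
Summing over $k$ yields
\begin{equation}\label{eq:phase}
\Theta(1-\beta)-\Theta(\beta)=2\alpha(N-2+E),\qquad0\le E\le\frac1{20}\sum_{k=2}^{N-1}v_k^2 .
\end{equation}
From $p_N=1$, $q_k<p_{k+1}$ and $1/p_k\ge1/q_k+2/3$, induction gives $q_{N-j}\le3/(2j+1)$ and $p_{N-j}\le3/(2j+3)$. As $v_k^2\le(p_k^2+q_k^2)/2$,
\[
E\le\frac1{20}\Big(9\Big(\frac{\pi^2}8-1\Big)-\frac12\Big)<0.081 .
\]

\underline{Part-III: Number of Bins.} We have $\Theta(\beta)=\alpha$. Also $\rho/(1-\beta)=3\tan\alpha/(1-2\tan^2\alpha)$, so $\Theta(1-\beta)=\pi/2-\alpha-\arctan(2\tan\alpha)$. Since $\omega_N=\pi/(4\sin\alpha)$, \eqref{eq:phase} becomes $N-\omega_N=S-T-E$, where
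\[
S=1-\frac{\arctan(2\tan\alpha)}{2\alpha}=\frac1\alpha\int_0^\alpha\frac{3\sin^2y}{1+3\sin^2y}\,dy,
\qquad T=\frac\pi4\Big(\frac1{\sin\alpha}-\frac1\alpha\Big).
\]
For $0\le y\le\alpha$ we have $3\sin^2y\le1/4$ and $y\ge\sin y\ge y-y^3/6\ge0.985y$. Hence $\frac34\alpha^2\le S\le\alpha^2$ and $0\le T\le\alpha/7$. The minimum of $\frac34\alpha^2-\alpha/7$ is $-1/147$, so
\[
-\frac1{147}-0.081<N-\omega_N<0.09 .
\]
This proves $|\omega_N-N|<1/10$, and the bounds on $\Nmax$ follow.
\end{proof}

The least cost can be located with similar precision.

\begin{thm}\label{thm:expcost}
For an exponential source with rate $\lambda$ and any $b<0$,
\[
\frac{2|b|}\lambda-b^2\le\Jmin\le\frac{2|b|}\lambda .
\]
\end{thm}
\begin{proof}
Integrate $((x-u_k)^2f)'=2(x-u_k)f-(x-u_k)^2f$ over bin $k$. The bin contributes $f(m_{k-1})p_k^2-f(m_k)q_k^2$ to $J$, the last term being absent for $k=N$. Now $p_{k+1}^2-q_k^2=2\beta(u_{k+1}-u_k)$ and $f(m_k)=\Pr(M>m_k)$. Thus
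\[
J=p_1^2+2\beta\sum_{k<N}\Pr(M>m_k)(u_{k+1}-u_k)=p_1^2+2\beta(\E[M]-u_1)=2\beta+p_1(p_1-2\beta).
\]
The backward recursion \eqref{eq:rec} can be continued to one more bin exactly when $p_1>2\beta$. So $J>2\beta$ if $N<\Nmax$. If $N=\Nmax$, then $0<p_1\le2\beta$, and $2\beta-\beta^2\le J\le2\beta$.
\end{proof}

\section{Log-Concave and Heavy-Tailed Distributions}

We now turn to sources for which no explicit recursion is available. Near an endpoint $\xi\in\{A,B\}$, let $t(x)=|x-\xi|$ if $\xi$ is finite and $t(x)=|x|$ if $\xi$ is infinite.

\begin{assumption}\label{as:main}
The density $f$ is positive and locally absolutely continuous on $I$. There is $\eta\in(0,1)$ such that, on an open interval $Z_\xi\subset I$ adjacent to each endpoint $\xi$, the function
\[
t^{3+\eta}f\quad(\xi\text{ infinite}),\qquad\qquad t^{1-\eta}f\quad(\xi\text{ finite})
\]
does not increase as $x$ moves toward $\xi$.
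\end{assumption}

We take $Z_A$ and $Z_B$ disjoint, with $t>0$ on each. Every log-concave density satisfies the assumption. Indeed, $\log f$ is then locally Lipschitz, and its outward derivative is bounded above near a finite endpoint and is below a negative constant near an infinite one. The assumption also holds for positive Lipschitz densities on a compact interval, for lognormal, gamma and beta densities, and for Student and Pareto densities with finite variance. It is invariant under reflection, so the results below transfer to $b>0$.

Assumption~\ref{as:main} is in force throughout this section. Put
\begin{gather*}
\psi=\frac{f'}f,\qquad g=f^{1/3},\qquad G(x)=\int_A^xg^2,\\
P=\int_Ig,\qquad K=\int_I\frac g{\sqrt{8G}}\in(0,\infty],\qquad\Gamma=\frac23\int_IgG .
\end{gather*}

\begin{fact}\label{fact:gen}
\begin{enumerate}
\item[(i)] The functions $g$, $g^2$ and $x^2f$ are integrable. At each endpoint, $tg\to0$ and $tg^2\to0$. On $Z_\xi$, the function $tf$ does not increase toward $\xi$.
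\item[(ii)] An interval that starts at $x\in Z_\xi$ and extends toward $\xi$ has its centroid within $t(x)/(1+\eta)$ of $x$.
\item[(iii)] If $[x_1,x_2]\subset I$ has centroid $u$ and $\chi(x)=(x-x_1)(x_2-x)$, then
\begin{equation}\label{eq:id}
(u-x_1)-(x_2-u)=\E[\chi(M)\psi(M)\mid x_1<M<x_2].
\end{equation}
\end{enumerate}
\end{fact}
\begin{proof}
We have $g=O(t^{-1-\eta/3})$ at an infinite endpoint and $g=O(t^{-1/3})$ at a finite one. Also, $tf$ is the function in Assumption~\ref{as:main} multiplied by $t^{-2-\eta}$ or $t^\eta$, respectively. This gives (i).

In (ii), the distance is largest when the interval extends all the way to $\xi$. By the monotone likelihood ratio, it is then at most the corresponding distance for the density proportional to $t^{-3-\eta}$ or $t^{\eta-1}$. In both cases that distance is $t(x)/(1+\eta)$.

For (iii), integration by parts gives $\int_{x_1}^{x_2}\chi f'=\int_{x_1}^{x_2}(2x-x_1-x_2)f$.
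\end{proof}

The next three propositions hold for every $\beta>0$ and every equilibrium. The first concerns the interior of $I$.

\begin{prop}\label{prop:int}
Let a compact subinterval of $I$ have length $\Delta$, and let $H=\exp(\frac12\int|\psi|)$, the integral being over this subinterval. It contains at most $1+\sqrt{H\Delta/\beta}$ edges, and any two of them satisfy
\[
d(m')\le2H\big(d(m)+\sqrt{H\Delta\beta}\,\big).
\]
\end{prop}
\begin{proof}
Let a bin have centroid $u$ and endpoints $u-p$ and $u+q$. Since $\int_{u-p}^u(u-x)f=\int_u^{u+q}(x-u)f$, both $q^2/p^2$ and $p^2/q^2$ are at most the ratio of $\sup f$ to $\inf f$ on the bin.

Number the edges in the subinterval $1,\dots,n$, and let $p_j=d_j+\beta\in(2\beta,2d_j)$. By \eqref{eq:d}, $p_{j+1}=r_jp_j+2\beta$, where every product of consecutive factors $r_j$ lies in $[1/H,H]$. Hence $p_j\ge2\beta j/H$, and $\Delta\ge\sum_{j<n}p_j\ge\beta n(n-1)/H$. This bounds $n$. For $j<k$, the same recursion gives $p_j\le Hp_k$ and $p_k\le H(p_j+2\beta(n-1))$, which proves the second claim.
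\end{proof}

We next bound an entire tail in terms of one edge. For an edge $m\in Z_\xi$, let $p(m)$ be the distance from $m$ to the adjacent centroid on the side of $\xi$. Thus $p=d+\beta$ if $\xi=B$, and $p=d-\beta$ if $\xi=A$. Call the edge \emph{wide} if
\[
p(m)^2\ge12\beta\,t(m)/\eta .
\]

\begin{prop}\label{prop:tail}
Let $m\in Z_\xi$ be an edge, and let $W$ be the interval between $m$ and $\xi$.
\begin{enumerate}
\item[(i)] The bins in $W$ contribute at most $\eta^{-1}\big(t(m)f(m)p(m)^2+4\beta\int_Wtf\big)$ to $J$.
\item[(ii)] If $\xi=B$, or if $m$ is wide, then $W$ contains at most $9t(m)/(\eta\,p(m))$ bins.
\item[(iii)] If $\xi=A$ is finite and $m$ is wide, then every edge $m'\in W$ with $t(m')>2\beta$ is wide.
\end{enumerate}
\end{prop}
\begin{proof}
After a translation or reflection we use $t$ as the coordinate on $Z_\xi$, keeping the labels $A$ and $B$ for the two cases. Almost everywhere,
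\begin{equation}\label{eq:diff}
xf'+3f\le-\eta f\quad(\xi\text{ infinite}),\qquad xf'\ge-(1-\eta)f\quad(\xi\text{ finite}).
\end{equation}
Consider a bin in $W$ with inner endpoint $t$, outer endpoint $s$ and centroid $u$. Put $p=|u-t|$, $q=|s-u|$ and $z=p/t$. By Fact~\ref{fact:gen}(ii), $z<1$. If $s$ is an edge, write $p'=p(s)$ and $z'=p'/s$. Then $p'=q+2\beta$ for $\xi=B$, and $p'=q-2\beta>0$ for $\xi=A$.

\underline{Part-I: Cost.} Integrate the identity
\[
\big(x(x-u)^2f\big)'=(x-u)^2(xf'+3f)+2u(x-u)f
\]
over the bin. The last term integrates to zero. For both types of endpoint, \eqref{eq:diff} gives
\begin{equation}\label{eq:tele}
\eta\int_{\rm bin}(x-u)^2f\le tf(t)p^2-sf(s)q^2 .
\end{equation}
If the bin reaches $\xi$, a passage to the limit gives the same inequality without the last term.

For $\xi=A$ we have $p'^2\le q^2$. For $\xi=B$ we have $p>2\beta$, and Fact~\ref{fact:gen}(i) gives
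\[
sf(s)(p'^2-q^2)=4\beta\,sf(s)(q+\beta)\le4\beta\,sf(s)(p+q)\le4\beta\int_{\rm bin}xf .
\]
Summing \eqref{eq:tele} outward from $m$ bounds every partial sum as claimed in (i).

\underline{Part-II: Infinite Endpoint.} Let $s$ be an edge and $\chi(x)=(x-t)(s-x)$. Integration by parts gives $\int_t^s\chi\,(xf'+3f)=\int_t^s((s+t)x-2st)f$. By \eqref{eq:diff},
\[
\frac qs-z=2-\frac us-\frac ut\ge\frac\eta{st}\,\E[\chi\mid{\rm bin}].
\]
Since $f$ is nonincreasing here, the conditional law on the bin is a mixture of uniform laws on intervals $(t,t+y)$ with $y\le s-t$. The mean of $y$ is $2p$. Under each of these uniform laws, $\chi$ has mean $(s-t)y/2-y^2/3\ge(s-t)y/6$. Thus $\E[\chi\mid{\rm bin}]\ge(s-t)p/3$. As $(s-t)/s\ge q/s\ge z$, we obtain
\[
q/s\ge z+\eta z^2/3 .
\]
For $\xi=B$, this is also a lower bound on $z'$. If $\xi=A$ and $t$ is wide, then $2\beta/s\le2\beta/t\le\eta z^2/6$, so $z'\ge z+\eta z^2/6$. Moreover, $p'^2/s=z'^2s\ge z^2t=p^2/t$, so $s$ is wide.

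\underline{Part-III: Finite Endpoint.} Let $s\in(0,t)$ be an edge and $\chi(x)=(x-s)(t-x)$. The function $\chi(x)/x$ is concave. Hence \eqref{eq:id}, \eqref{eq:diff} and Jensen's inequality give
\begin{equation}\label{eq:jensen}
q-p\ge-(1-\eta)\,pq/u .
\end{equation}
Since $u=t(1-z)$, this says $q\ge p(1-z)/(1-\eta z)$. In particular $s=u-q\le t(1-z)^2$, and therefore
\begin{equation}\label{eq:root}
\frac q{\sqrt s}\ge\frac p{\sqrt t}\cdot\frac1{1-\eta z}.
\end{equation}
For $\xi=B$, it follows from $p'>q$ and $s<t$ that $z'\ge z(1+\eta z)$.

Now let $\xi=A$, let $t$ be wide, and let $s>2\beta$. Then $q=p'+2\beta<2s$, so $q/u<2/3$. By \eqref{eq:jensen}, $q>p/3$. Wideness gives $2\beta/q<6\beta/p\le\eta z/2$. So \eqref{eq:root} yields
\[
\frac{p'}{\sqrt s}\ge\frac p{\sqrt t}\cdot\frac{1-\eta z/2}{1-\eta z}\ge\frac p{\sqrt t}\Big(1+\frac{\eta z}2\Big).
\]
Thus $s$ is wide and $z'\ge z(1+\eta z/2)$. Induction proves (iii).

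\underline{Part-IV: Number of Bins.} Under the hypothesis of (ii), each step to the next edge satisfies $z'\ge z(1+\eta z/6)$, and hence $1/z'\le1/z-\eta/7$. The only exception is a step to an edge within $2\beta$ of a finite $A$, and there is at most one such edge. Since $1/z$ stays positive, $W$ contains at most $2+7t(m)/(\eta\,p(m))$ bins. This proves (ii), because $t(m)>p(m)$.
\end{proof}

In the finest equilibria, the edges near $A$ need not be wide. They require a separate count.

\begin{prop}\label{prop:left}
If $A=-\infty$, then $K=\infty$. If $K<\infty$, there is a function $\delta$, depending only on $f$, such that $\delta(x)\to0$ as $x\downarrow A$ and, for $x\in Z_A$, every equilibrium has at most $1+\delta(x)/\sqrt\beta$ edges in $(A,x]$.
\end{prop}
\begin{proof}
Let $R=G/g^2$, so that $K=\int_I(8R)^{-1/2}$. If $A=-\infty$, then $g(y)^2\le g(x)^2(x/y)^2$ for $y<x$ in $Z_A$. Hence $R(x)\le|x|$ there, and $K=\infty$.

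Let $K<\infty$, and translate so that $A=0$. On $Z_A$ we have $\psi\ge-1/x$, which gives $R(x)\le3x$ and $|\psi|\le\psi+2/x$. From $R'=1-\frac23\psi R$ we get
\[
|\psi|\sqrt R\le\frac3{2\sqrt R}-3(\sqrt R)'+\frac{2\sqrt3}{\sqrt x}.
\]
Since $R(0+)=0$, the function $h=R^{-1/2}+|\psi|\sqrt R$ is integrable near $0$.

Working from right to left, divide $(0,x]$ into intervals on each of which $\int|\psi|=1$. If $\int_0^x|\psi|<\infty$, allow one leftmost interval with $\int|\psi|\le1$. Let $\Delta_j$ be the lengths of all these intervals. On any interval $[y,y+\Delta_j]$ other than the leftmost one, $g^2$ varies by a factor less than $2$. Thus $R(y)/2\le R\le2(R(y)+\Delta_j)$ on it. If $R(y)\ge\Delta_j$, the integral of $|\psi|\sqrt R$ over it is at least $\sqrt{\Delta_j/2}$. Otherwise, the integral of $R^{-1/2}$ is at least $\sqrt{\Delta_j}/2$. Hence
\[
4\sum_j\sqrt{\Delta_j}\le\delta(x):=4\sqrt x+8\int_0^xh .
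\]

If $y_1<\dots<y_n$ are the edges in $(0,x]$, then $n-1=\int_{y_1}^{y_n}dy/l(y)$. The $j$-th interval contributes at most $\Delta_j/(2\beta)$ to this integral, by \eqref{eq:d}. It also contributes at most the number of bins it meets, which is at most $2+\sqrt{2\Delta_j/\beta}$ by Proposition~\ref{prop:int}. The smaller of these two bounds is at most $4\sqrt{\Delta_j/\beta}$. Summing over $j$ completes the proof.
\end{proof}

These bounds allow us to pass to the limit.

\begin{prop}\label{prop:limit}
Consider equilibria with $\beta_n\to0$ and $N_n\to\infty$, where $N_n=\infty$ is allowed. Along a subsequence there are $\eps_n\to0$ and $c_0,\gamma\ge0$, not both zero, such that $\beta_n/\eps_n^2\to\gamma$ and, with $w=c_0+8\gamma G$,
\begin{equation}\label{eq:limit}
\frac{l_n}{\eps_n}\to\frac{\sqrt w}g\ \text{ locally uniformly on }I,\qquad
\eps_nN_n\to\int_I\frac g{\sqrt w},\qquad\frac{J_n}{\eps_n^2}\to\frac1{12}\int_Igw .
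\end{equation}
If $c_0>0$, then $Z_A$ contains a wide edge for all large $n$ in the subsequence.
\end{prop}
\begin{proof}
\underline{Part-I: Bin-Lengths Vanish Locally.} We show that every open subinterval of $I$ contains an edge for all large $n$. This implies that $l_n\to0$ locally uniformly.

We begin with an observation. Suppose that, along a subsequence, some bin contains a fixed open interval. Along a further subsequence its endpoints converge in $[-\infty,\infty]$. By dominated convergence, its centroid converges to an interior point of the limiting interval. So there is $\tau>0$ such that, for large $n$, each endpoint $m$ of this bin that is an edge satisfies $d(m)\ge\tau(1+|m|)$. If also $m\in Z_\xi$, then $t(m)/p(m)$ is bounded and $m$ is eventually wide. By Proposition~\ref{prop:tail}(ii), the number of bins between $m$ and $\xi$ is then bounded.

Now suppose that $[y,y']\subset I$, with $y<y'$, lies in one bin along a subsequence. Fix $x\in Z_B$ with $x>y'$. We pass to further subsequences as needed. If that bin reaches $x$, the observation bounds the number of bins to its right. Otherwise its right edge lies in $[y',x]$ and has $d\ge\tau$. By Proposition~\ref{prop:int}, all edges in $[y',x]$ then have $d\ge\tau'>0$ for large $n$, so their number is bounded. The bin following the last of them has length at least $\tau'$, so it contains a fixed open interval along a subsequence. Its right endpoint is $B$ or an edge in $Z_B$, and the observation applies again.

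Thus the number of bins to the right of $y'$ is bounded along a subsequence. The same argument, with $Z_A$ in place of $Z_B$, applies to the left of $y$. This contradicts $N_n\to\infty$.

\underline{Part-II: Limiting Bin-Lengths.} Fix $x_*\in I$, and put $\eps_n^2=\beta_n+l_n(x_*)^2$ and $Y_n=l_n^2/\eps_n^2$. Pass to a subsequence with $\beta_n/\eps_n^2\to\gamma\in[0,1]$. All estimates in this part are uniform on compact subsets of $I$. By Proposition~\ref{prop:int}, $Y_n=O(1)$.

Take a bin of length $l$, with values $d$ and $d'$ at its left and right edges. Let $\theta(x)\in[0,1]$ be the relative position of $x$ in its bin. The conditional density on the bin is $(1+o(1))/l$. Hence \eqref{eq:d} and \eqref{eq:id} give
\[
d'+d=l,\qquad d'-d=2\beta_n-l\int_{\rm bin}(1+o(1))\,\theta(1-\theta)\psi .
\]
In particular $d'-d=o(\eps_n)$, so both $2d$ and $2d'$ equal $l+o(\eps_n)$. Multiply the two equations, and sum over the bins between $x_*$ and $x$. The differences $d'^2-d^2$ telescope, and we obtain
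\[
Y_n(x)=1-\gamma+8\gamma(x-x_*)-4\int_{x_*}^xY_n\,\theta(1-\theta)\psi+o(1).
\]

The function $Y_n$ is bounded and constant on each bin, and $\theta(1-\theta)$ has mean $1/6$ on each bin. Replacing $\theta(1-\theta)$ by $1/6$ therefore changes the integral by $o(1)$. For continuous $\psi$ this follows from uniform continuity, and the general case follows by approximation in $L^1$.

By Gronwall's inequality, $Y_n$ converges locally uniformly to the solution of
\[
Y'=8\gamma-\tfrac23\psi Y,\qquad Y(x_*)=1-\gamma .
\]
This equation says $(g^2Y)'=8\gamma g^2$, so $g^2Y=c_0+8\gamma G$ for a constant $c_0$. Since $Y\ge0$ and $G(A+)=0$, we have $c_0\ge0$. If $\gamma=0$, then $Y(x_*)=1$ and $c_0>0$.

\underline{Part-III: Cost and Number of Bins.} Fix $x_A\in Z_A$ and $x_B\in Z_B$. The number of bins meeting $[x_A,x_B]$ is $\int_{x_A}^{x_B}dx/l_n+O(1)$. Their contribution to $J_n$ is $\frac1{12}\int_{x_A}^{x_B}fl_n^2+o(\eps_n^2)$. For these bins, Part-II gives the last two limits in \eqref{eq:limit}, with the integrals restricted to $[x_A,x_B]$. It remains to control the other bins as $x_\xi\to\xi$.

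Let $m$ be the outer edge of the bin containing $x_\xi$. Then $m\to x_\xi$ and $p(m)/\eps_n\to\sqrt w/(2g)$, where functions are now evaluated at $x_\xi$. By Proposition~\ref{prop:tail}(i), the cost beyond $m$, divided by $\eps_n^2$, has upper limit at most
\[
\frac1\eta\Big(\frac{tgw}4+4\gamma\Big|\int_{x_\xi}^\xi tf\Big|\Big).
\]
This tends to zero as $x_\xi\to\xi$, by Fact~\ref{fact:gen}(i) and the boundedness of $w$. The limit for $J_n$ follows.

Suppose that $w$ has a positive limit at $\xi$. This is always so at $B$, and it is so at $A$ if $c_0>0$. We have $\liminf p(m)^2/(\beta_nt(m))\ge w/(4tg^2)$, and the right side tends to infinity as $x_\xi\to\xi$. Hence, for $x_\xi$ close to $\xi$, the edge $m$ is eventually wide. By Proposition~\ref{prop:tail}(ii), $\eps_n$ times the number of bins beyond $m$ has upper limit at most $18tg/(\eta\sqrt w)$. This also tends to zero as $x_\xi\to\xi$, and the case $c_0>0$ is complete.

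Finally, let $c_0=0$, so that $\gamma>0$. The bins meeting compact intervals already give $\liminf\eps_nN_n\ge K/\sqrt\gamma$, which suffices if $K=\infty$. If $K<\infty$, Proposition~\ref{prop:left} shows that the bins to the left of $x_A$ add at most $\delta(x_A)/\sqrt\gamma$ to the upper limit. Let $x_A\downarrow A$.
\end{proof}

To show that the limits are attained, we need a supply of equilibria. For log-concave sources with unbounded support, the existence statement in (i) and the finiteness of $\Nmax$ in (ii) below are in \cite[Theorems 4 and 5]{KSGLY}.

\begin{prop}\label{prop:exist}
\begin{enumerate}
\item[(i)] If $A=-\infty$, there is an equilibrium with $N$ bins for every $\beta>0$ and every finite $N$.
\item[(ii)] If $A$ is finite, then $\Nmax$ is bounded on $\beta\ge\beta_0$ for each $\beta_0>0$. Moreover, there are positive numbers $\beta_2\ge\beta_3\ge\cdots$ tending to zero with the following properties. An equilibrium with $N$ bins exists for $0<\beta<\beta_N$. For $\beta=\beta_N$, there is an equilibrium with $N-1$ bins whose first centroid is $A+2\beta$.
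\end{enumerate}
\end{prop}
\begin{proof}
\underline{Part-I: Shooting.} Let $X=I$ if $A=-\infty$, and $X=[A,B)$ otherwise. For $(x,\beta)\in X\times(0,\infty)$, set $m_1=x$ and $u_1=\E[M\mid M<x]$, with $u_1=A$ when $x=A$. Given $m_k$ and $u_k\le m_k$, set
\[
u_{k+1}=2m_k-u_k+2\beta>m_k .
\]
If $u_{k+1}<\E[M\mid M>m_k]$, let $m_{k+1}\in(m_k,B)$ be the unique point such that $(m_k,m_{k+1})$ has centroid $u_{k+1}$. Otherwise stop. The set $U_k$ on which $m_k$ is defined is relatively open, and $m_k$, $u_k$, $u_{k+1}$ are continuous on it.

If $m_k\to B$ while $\beta$ stays bounded and $u_k$ tends to a point of $I$, then the recursion eventually stops at $m_k$. For finite $B$, this is because $u_{k+1}>B$ eventually. For $B=\infty$, we have $u_{k+1}/m_k\to2$, whereas $\E[M\mid M>m_k]/m_k\le1+1/(1+\eta)$ by Fact~\ref{fact:gen}(ii).

Take a relative boundary point of $U_N$, $N\ge2$, and let $j<N$ be the largest index for which $m_j$ is defined there. By continuity and maximality, $u_{j+1}=\E[M\mid M>m_j]$ at this point. When the point is approached from $U_N$, it follows that $m_{j+1}\to B$ while $u_{j+1}$ tends to a point of $I$. So $m_{j+2}$ is eventually undefined, which forces $j=N-1$. Thus the boundary point gives an equilibrium with $N$ bins if $x\in I$. If $x=A$, it gives one with $N-1$ bins and first centroid $A+2\beta$.

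For fixed $\beta$, the stopping property also shows that $(x,\beta)\notin U_2$ for $x$ near $B$. Hence, if $(x,\beta)\in U_N$ for some $x$, then increasing $x$ leads to a boundary point and to an equilibrium with $N$ bins.

\underline{Part-II: The Case $A=-\infty$.} Let $x\to-\infty$, and suppose that $m_k$ is eventually defined and tends to $-\infty$. By Fact~\ref{fact:gen}(ii), $u_{k+1}\le m_k+|m_k|/(1+\eta)+2\beta\to-\infty$. So $m_{k+1}$ is eventually defined. It also tends to $-\infty$, since $m_{k+1}\ge y$ along a sequence would give $\liminf u_{k+1}\ge\E[M\mid M<y]$. By induction, $(x,\beta)\in U_N$ for sufficiently negative $x$. This proves (i).

\underline{Part-III: The Case $A>-\infty$.} Fix $y\in Z_B$ and let $\beta\ge\beta_0$. An equilibrium has at most $1+(y-A)/(2\beta_0)$ edges in $(A,y]$. If $m$ is its first edge beyond $y$, then \eqref{eq:d} gives $p(m)\ge\max\{2\beta_0,\,m-\E[M\mid M>y]\}$. So $t(m)/p(m)$ is bounded, and Proposition~\ref{prop:tail}(ii) bounds $\Nmax$.

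Now take $x=A$ and let $\beta\to0$. If $m_k\to A$, then $u_{k+1}\to A$, and as in Part-II, $m_{k+1}$ is eventually defined and tends to $A$. Hence $\beta_N:=\inf\{\beta:(A,\beta)\notin U_N\}$ is positive. It is nonincreasing in $N$, with $\beta_2=(\E[M]-A)/2$, and $(A,\beta_N)$ is a boundary point of $U_N$. Part-I gives the stated equilibria, and the bound on $\Nmax$ forces $\beta_N\to0$.
\end{proof}

We can now state the general result. For $c\ge0$, let
\[
\mathcal N(c)=\int_I\frac g{\sqrt{c+8G}} .
\]
This function decreases continuously and strictly from $K$ to $0$. Let $c(\nu)$ be its inverse for $0<\nu<K$, and put $c(\nu)=0$ for $K\le\nu\le\infty$. Then $c(\cdot)$ is continuous on $(0,\infty]$, and $c(\nu)\sim P^2/\nu^2$ as $\nu\to0$.

\begin{thm}\label{thm:main}
Let the source satisfy Assumption~\ref{as:main}, and let $b=-\beta<0$.
\begin{enumerate}
\item[(i)] Along any sequence of equilibria with $\beta\to0$ and $N\to\infty$, where $N=\infty$ is allowed,
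\[
J\sim\beta\Big(\Gamma+\frac P{12}\,c(N\sqrt\beta)\Big),\qquad
l(x)^2\sim\beta\,\frac{c(N\sqrt\beta)+8G(x)}{f(x)^{2/3}},
\]
the latter uniformly on compact subsets of $I$.
\item[(ii)] $\Nmax$ is finite if and only if $A$ is finite, and $\sqrt\beta\,\Nmax\to K$ as $\beta\to0$.
\item[(iii)] $\Jmin\sim\Gamma\beta$ as $\beta\to0$. A sequence of equilibria with $\beta\to0$ satisfies $J\sim\Jmin$ if and only if $N\sqrt\beta\to K$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Every subsequence has a further subsequence as in Proposition~\ref{prop:limit}, and it suffices to prove the claim along the latter. If $\gamma>0$, then $N\sqrt\beta\to\mathcal N(c_0/\gamma)$, so $c(N\sqrt\beta)\to c_0/\gamma$. If $\gamma=0$, then $\eps N\to P/\sqrt{c_0}$ and $N\sqrt\beta\to0$, so $\beta c(N\sqrt\beta)\sim P^2/N^2$. In both cases $\beta c(N\sqrt\beta)/\eps^2\to c_0$. Substituting in \eqref{eq:limit} proves (i).

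(ii) For $A=-\infty$, Propositions~\ref{prop:left} and~\ref{prop:exist} give $\Nmax=K=\infty$. Let $A$ be finite. By Proposition~\ref{prop:exist}, $\Nmax$ is finite and tends to infinity as $\beta\to0$. The limits of $N\sqrt\beta$ found in (i) are at most $K$, so $\limsup\sqrt\beta\,\Nmax\le K$.

For the lower bound, apply Proposition~\ref{prop:limit} to any subsequence of the equilibria at $\beta=\beta_N$ given by Proposition~\ref{prop:exist}(ii). For large $N$, the first edge lies in $Z_A$ and has $t=p+2\beta>2\beta$. Fact~\ref{fact:gen}(ii) gives $(1+\eta)p\le t$, so $p^2/t<p\le2\beta/\eta$. This edge is not wide. By Proposition~\ref{prop:tail}(iii), no edge in $Z_A$ is wide. Hence $c_0=0$, and therefore $(N-1)\sqrt{\beta_N}\to K$. For $\beta_{N+1}\le\beta<\beta_N$, we conclude that
\[
\sqrt\beta\,\Nmax\ge N\sqrt{\beta_{N+1}}\to K .
\]

(iii) If $N$ stays bounded along a subsequence, then $J$ is bounded below by the optimal distortion for a fixed number of levels, which is positive. In that case $J/\beta\to\infty$ and $N\sqrt\beta\to0<K$. If $N\to\infty$, part (i) gives $\liminf J/\beta\ge\Gamma$, and $J/\beta\to\Gamma$ exactly when $c(N\sqrt\beta)\to0$. By (ii), the last condition is equivalent to $N\sqrt\beta\to K$, and equilibria with this property exist.
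\end{proof}

\begin{rem}
If $N\to\infty$ and $N\sqrt\beta\to0$, part (i) becomes $J\sim P^3/(12N^2)$. Every such sequence of equilibria thus attains the Panter--Dite distortion. For the exponential source, $K=\pi\sqrt3/(4\sqrt\lambda)$ and $\Gamma=2/\lambda$, in agreement with Theorems~\ref{thm:exp} and~\ref{thm:expcost}. For the Pareto density $ax^{-a-1}$ on $(1,\infty)$ with $a>2$, $K$ is finite and $\Gamma=4(a+1)/((2a-1)(a-2))$.
\end{rem}

\section{Gaussian Distribution}

By \cite[Theorem 6]{SFGLY}, a Gaussian source has equilibria with infinitely many bins for every $b\ne0$. Theorem~\ref{thm:main} describes them for small bias. Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function.

\begin{cor}\label{cor:gauss}
Let $M$ be Gaussian with mean $\mu$ and variance $\sigma^2$, and let $b\to0$ through nonzero values. Then $\Jmin\sim\sqrt\pi\,\sigma|b|$. A sequence of equilibria satisfies $J\sim\sqrt\pi\,\sigma|b|$ if and only if $N\sqrt{|b|}\to\infty$; this includes all equilibria with infinitely many bins. For such a sequence, locally uniformly in $x$,
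\[
l(x)^2\sim4\sqrt6\,\sigma|b|\,\frac{\Phi(y)}{\phi(y)},\qquad y=-\operatorname{sgn}(b)\sqrt{\frac23}\,\frac{x-\mu}\sigma .
\]
\end{cor}
\begin{proof}
By symmetry we may take $b<0$. Here $K=\infty$. Since $G(\mu+x)+G(\mu-x)=\int g^2$,
\[
\Gamma=\frac13\int g\int g^2=\frac13\cdot\sqrt3\,(2\pi\sigma^2)^{1/3}\cdot\sqrt{3/2}\,(2\pi\sigma^2)^{1/6}=\sqrt\pi\,\sigma .
\]
Also $G/g^2=\sqrt{3/2}\,\sigma\,\Phi(y)/\phi(y)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\section{Distributions with H\"older Continuous Densities}\label{sec:holder}

For a positive Lipschitz density on $[0,1]$, $K$ is finite, so $\Nmax$ has order $\beta^{-1/2}$. Rougher densities can support more bins.

\begin{thm}\label{thm:holder}
Let $0<a<1$. Every positive $a$-H\"older density on $[0,1]$ satisfies $\Nmax=O(\beta^{-1/(1+a)})$ as $\beta\to0$. For some such density, $\liminf_{\beta\to0}\beta^{1/(1+a)}\Nmax>0$.
\end{thm}
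\begin{proof}
\underline{Part-I: Upper Bound.} Let $p_k$ and $q_k$ be the distances from $u_k$ to the left and right endpoints of bin $k$. As in Proposition~\ref{prop:int}, there is $c_1\in(0,1]$ with $c_1\le q_k/p_k\le1/c_1$. By H\"older continuity, the centroid of a bin of length $l$ is within $O(l^{1+a})$ of its midpoint. Hence $|q_k-p_k|\le Cp_k^{1+a}$ for some $C>0$.

Put $p_*=(\beta/C)^{1/(1+a)}$ and recall that $p_{k+1}=q_k+2\beta$. If $p_k\le p_*$, then $p_{k+1}\ge p_k+\beta$. Otherwise $p_{k+1}\ge c_1p_*$. By induction, $p_k\ge\min\{(k-1)\beta,c_1p_*\}$. Since $\sum p_k\le1$,
\[
N\le1+\frac{p_*}\beta+\frac1{c_1p_*}=O(\beta^{-1/(1+a)}).
\]

\underline{Part-II: Construction.} Choose an integer $\Lambda$ with $\Lambda^a\ge3$ and $\Lambda^{1-a}\ge11$, and let
\[
f(x)=1-\sum_{i\ge1}\Lambda^{-ia}\sin(2\pi\Lambda^ix).
\]
This Weierstrass function is a density with values in $[1/2,3/2]$. Splitting the series for $f(x)-f(y)$ where $\Lambda^i$ passes $1/|x-y|$ shows that it is $a$-H\"older.

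Divide $[0,1]$ into $n=\Lambda^j$ intervals of length $l=1/n$, where $j\ge1$. On one of them, with midpoint $x_0$, the integral of $-(x-x_0)\sin(2\pi\Lambda^ix)$ equals $l/(2\pi\Lambda^i)$ for $i\ge j$. For $i<j$, its absolute value is at most $\pi\Lambda^il^3/6$. Therefore
\[
\int_{x_0-l/2}^{x_0+l/2}(x-x_0)f\ge l^{2+a}\Big(\frac1{2\pi}-\frac\pi{6(\Lambda^{1-a}-1)}\Big)\ge\frac{l^{2+a}}{10}.
\]
Each centroid thus exceeds the midpoint by at least $l^{1+a}/15$.

Let $\beta\le l^{1+a}/15$. On vectors $0\le m_1\le\dots\le m_{n-1}\le1$, define $\mathcal T(m)_k=(u_k+u_{k+1})/2-\beta$, where the centroid of a one-point bin is that point. The map $\mathcal T$ is continuous and order preserving, and its values are ordered vectors bounded above by $1$. The uniform partition satisfies $\mathcal T(m)\ge m$, so its iterates increase to a fixed point. At that point $m_1\ge l$ and $u_{k+1}-m_k=m_k-u_k+2\beta>0$. All $n$ bins therefore have positive length and form an equilibrium.

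Taking the largest admissible $j$ gives $\Nmax\ge\Lambda^{-1}(15\beta)^{-1/(1+a)}$ for all small $\beta$.
\end{proof}

\section{Concluding Remarks}

For the exponential source with negative bias, the maximum number of bins has been found to within one at every bias. Under Assumption~\ref{as:main}, the product $N\sqrt{|b|}$ determines the normalized cost and bin-lengths of equilibria with many bins and small bias. No uniqueness of equilibria is needed for this conclusion. H\"older continuity alone does not give the order $|b|^{-1/2}$.

Theorem~\ref{thm:main} gives no rate of convergence. It also leaves open the order of $\Nmax$ when $A$ is finite but $K=\infty$, which can happen if the density vanishes very rapidly at $A$. Densities with interior jumps and non-quadratic costs are further directions.

\end{document}
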